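\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Job Market Collapse under the Local Gale-Shapley Algorithm\\ on Well-Connected Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the job market model of Arcaute and Vassilvitskii, $n$ workers hear of positions only through their neighbors in a social network. Each firm has $k$ positions, each side agrees on a ranking of the other, and a firm that loses all its employees is out of business for good. It was left open how many firms survive the resulting best response dynamics, the \emph{local Gale-Shapley algorithm}.

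We prove that on well-connected networks the market collapses. Suppose every two disjoint sets of $s$ workers are joined by an edge. Then for fixed $k$, every ranking, and a uniformly random initial matching, the expected number of surviving firms is at most $\sqrt{ns}$ times a polylogarithmic factor. For $k\ge2$ the same bound holds from any complete matching, even the stable one, after one layoff at each of the best $\Theta(\sqrt{n(s+\log n)})$ firms.

Conversely, for fixed $k\geq2$ and linear minimum degree, some ranking saves $\Omega(\sqrt n/\log^3n)$ firms in expectation from every complete matching. For fixed $k\ge2$ and almost every network, this determines the value of the model's adversary-versus-planner game up to logarithmic factors. For the complete network with $k=1$ we show that the value is $(1+o(1))\sqrt{2n\ln n}$.
\end{abstract}

\section{Introduction}

A firm that recruits only by referral needs employees in order to find employees. Once its last worker resigns, nobody hears of its openings again. Arcaute and Vassilvitskii \cite{AV} built this feature into the theory of stable matchings and asked how many firms are lost when workers look for better jobs through their friends. They showed that losses do occur, noted that their bounds are loose for dense networks, and left the true number open.

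Dense networks might be expected to be the harmless case, since news of a vacancy travels widely in them. We show that a well-connected network, started from a random matching, loses almost all of its firms and leaves almost all of its workers unemployed. This happens even when everybody knows everybody.

\paragraph{Model} There are $n$ workers, joined by a graph $G$, and $m=n/k$ firms with $k$ positions each. All firms rank the workers in the same way, and all workers rank the firms in the same way. Workers become active in random order. An active worker applies to the firms that employ her neighbors, and takes the best offer if it improves on her job. Let $S$ be the number of firms that never lose all their employees. In the game proposed in \cite{AV}, an adversary picks a distribution $\mathcal P$ over complete initial matchings and a social planner picks the ranking of the workers. Its value is
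\[
V_k(G)=\min_{\mathcal P}\ \max_{\text{rankings}}\ \E[S].
\]
With $\alpha$ the independence number, $\Delta$ the maximum degree and $M$ a maximum matching of $G$, Theorems 7 and 8 of \cite{AV} give
\begin{equation}\label{eq:AV}
\left\lceil\frac{\alpha}{k}\right\rceil\le V_k(G)\le m-\left\lfloor\frac{|M|}{2k\Delta}\right\rfloor\frac1{2^kk!(2\Delta-1)^k}.
\end{equation}
For fixed $k$ and almost every graph, the left side has order $\log n$ and the right side is the trivial bound $m$.

\paragraph{Our Contributions} We state the results here for fixed $k$.

\emph{Collapse.} If any two disjoint sets of $s$ workers are joined by an edge, then from a uniformly random initial matching $\E[S]\le\sqrt{ns}\,(\log n)^{O(1)}$ for every ranking (Theorem~\ref{thm:collapse}). On a random graph of large average degree $d$, the surviving fraction of firms is at most $d^{-1/2}(\log d)^{O(1)}$. For $k\ge2$ the random start can be replaced by a small shock to an arbitrary complete matching (Theorem~\ref{thm:shock}).

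\emph{The square root is correct for dense networks.} If $k\ge2$ and the minimum degree is linear in $n$, the planner can save $\Omega(\sqrt n/\log^3n)$ firms, however small $\alpha$ is (Theorem~\ref{thm:planner}). Hence $V_k(G)=n^{1/2+o(1)}$ for $k\ge2$ and almost every $G$, far from both sides of \eqref{eq:AV}.

\emph{An exact constant.} On the complete network, $V_1(K_n)=(1+o(1))\sqrt{2n\ln n}$ (Theorem~\ref{thm:complete}).

The cause of the collapse is congestion at the top of the market. A good firm with a weak employee attracts the workers who search, but a typical hire improves it only slightly. About $\sqrt n$ such firms can absorb $n$ applicants, just as about $\sqrt n$ piles absorb $n$ cards in patience sorting. Meanwhile the other firms get no applicants, and their employees leave one by one.

\subsection*{Related Work}

Later work on this model has centered on convergence and complexity. Hoefer \cite{Hoefer} studies the convergence time of local dynamics under correlated preferences. Hoefer and Wagner \cite{HW} show that under general preferences it is NP-hard to decide whether a locally stable matching can be reached. Cheng and McDermid \cite{CM} study the computation of largest locally stable matchings. These results do not estimate the size of the matching selected by the random dynamics, for which \eqref{eq:AV} is the closest published result we know.

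Without a network, decentralized dynamics can take exponential time \cite{Ackermann}, even after a small perturbation of a stable matching \cite{Rudov}. There an unmatched firm stays visible, so stability is eventually restored. Here the damage is permanent.

Our methods borrow from the theory of longest increasing subsequences. Lemma~\ref{lem:barrier} is a robust form of the upper bound on the number of piles in patience sorting. Section~\ref{sec:complete} uses the standard backtracking and coupling arguments for Hammersley's process \cite{Hammersley,AD95,AD99}, and the limit theorem of \cite{LS,VK}. The connectivity condition is the familiar absence of bipartite holes; see, e.g., \cite{MY}.

\section{Definitions and Notation}

We keep the assumption under which \cite{AV} studies the dynamics.

\begin{assumption}
The firms share a strict ranking of the workers, and the workers share a strict ranking of the firms. We label the workers $1,\dots,n$ and the firms $1,\dots,m$ by rank, so that smaller is better.
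\end{assumption}

A matching is \emph{complete} if every position is filled. A firm is \emph{open} if it has an employee and \emph{closed} otherwise. Its \emph{threshold} $\theta(f)$ is $0$ if it is closed, $n+1$ if it is open and has a vacancy, and the label of its worst employee if it is full.

\begin{definition}[Local Gale-Shapley Algorithm \cite{AV}]
Firm $f$ makes an \emph{offer} to an outside worker $v$ if it employs a neighbor of $v$ and $v<\theta(f)$. The \emph{destination} of $v$ is the best firm, if any, among her employer and the firms making her an offer. Workers are activated by independent Poisson clocks of rate one. An activated worker moves to, or stays at, her destination. A full firm that hires fires its worst employee.
\end{definition}

We say that an activation \emph{touches} its destination, whether the worker moves or stays. A voluntary move out of a firm is a \emph{departure}. Closed firms stay closed, so the number of firms going out of business is $N_{\rm fob}=m-S$, and eventually at most $kS$ workers are employed. Three facts follow from the definition.
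\begin{itemize}
\item[(F1)] For $0\le x\le n$, if $\theta(f)>x$, this remains true until $f$ closes or hires a worker $v\le x$.
\item[(F2)] An open firm closes at rate at most one, since its last employee must be activated.
\item[(F3)] An untouched firm employs exactly those initial employees who have not been activated.
\end{itemize}

\begin{definition}[Hole]
A \emph{hole of size $s\ge1$} in $G$ is a pair of disjoint sets of $s$ workers with no edge between them.
\end{definition}

We use the Chernoff bounds for Poisson, binomial and hypergeometric variables \cite[Ch.~2]{JLR}. If $\E X\le M$ and $0<\delta\le1$, then $\Pr[X\ge(1+\delta)M]\le e^{-\delta^2M/3}$. If $\E X\ge M$, then $\Pr[X\le M/2]\le e^{-M/8}$. If events occur at rate at most (at least) $\rho$ given the past, their number in time $\tau$ is stochastically at most (at least) Poisson with mean $\rho\tau$. Intervals of labels may have real endpoints, and $|J|$ counts the labels in $J$.

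\section{Worst Case Efficiency}

\subsection{The power of the adversary}

In this subsection $G$ has no hole of size $s$, and
\[
h=s+\lceil100\ln n\rceil,\qquad B=\sqrt{nh},\qquad \lambda=\ln(2+n/h).
\]
The adversary needs to know neither the ranking nor the edges of $G$.

\begin{thm}[Collapse]\label{thm:collapse}
There is an absolute constant $C$ such that the following holds. Let $G$ have no hole of size $s$, fix any ranking, and start from a uniformly random complete matching. Then $\E[S]\le CkB\lambda$ if $k\ge2$, and $\E[S]\le CB\lambda^3$ if $k=1$.
\end{thm}

We may assume $n\ge64h$, since otherwise $S\le 8B$. We first describe how good firms keep applicants away from worse ones.

\begin{definition}[Shields and Leaks]
An index $y$ \emph{shields} $x\in[0,n]$ at a given time if $x=0$ or at least $s$ firms $f\le y$ have $\theta(f)>x$. An \emph{$(x,y)$-leak} is an activation, at such a time, of a worker $v\le x$ who has no destination among the firms $1,\dots,y$.
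\end{definition}

\begin{lemma}\label{lem:leak}
At every time, $(x,y)$-leaks occur at rate less than $s$.
\end{lemma}

\begin{proof}
Suppose $y$ shields $x>0$. Let $Z$ contain one employee from each of $s$ firms $f\le y$ with $\theta(f)>x$. A worker $v\le x$ who is in $Z$ or adjacent to $Z$ has destination at most $y$. Fewer than $s$ workers are neither, because there is no hole of size $s$.
\end{proof}

The next lemma shows that a shield lasts for a number of activations that is quadratic in the number of firms providing it.

\begin{lemma}[Lasting Shields]\label{lem:barrier}
Fix $0\le a<b\le n$ and a time interval $I$ of length $\tau\le1/2$, and condition on the history up to the start of $I$. Let $y\ge0$, and let $\F$ be a set of firms $f>y$ that have $\theta(f)>b$ at that moment, with
\[
|\F|\ge100\bigl(h+\sqrt{(b-a)\tau h}\bigr).
\]
With probability at least $1-n^{-10}$, if $y$ shields $a$ throughout $I$, then $\max\F$ shields $b$ throughout $I$.
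\end{lemma}

\begin{proof}
Put $r=\lceil\sqrt{(b-a)\tau/h}\,\rceil$ and cut $I$ into $r$ equal slots. Let $x_i=a+i(b-a)/r$ for $0\le i\le r$, with $x_i=a$ for $i<0$ and $x_i=b$ for $i>r$. Going through $\F$ from the best firm down, form $2r-1$ layers of $40h$ firms each. Let $y_\ell$ be the last firm of layer $\ell$, and $y_0=y$. By Lemma~\ref{lem:leak} and (F2), each of the following events fails with probability at most $e^{-h/3}\le n^{-33}$:
\begin{itemize}
\item for given $1\le i,j\le r$, the workers in $(x_{i-1},x_i]$ have at most $4h$ activations in slot $j$ (the mean is at most $h+1$);
\item for given $\ell$, the number of $(x_{\ell-j},y_{\ell-1})$-leaks in slot $j$, summed over $j$, is at most $2h$;
\item for given $\ell$, at most $30h$ firms of layer $\ell$ close during $I$.
\end{itemize}
There are at most $5n$ such events. Assume they all hold.

We show by induction on $\ell$ that \emph{$y_\ell$ shields $x_{\ell-j+1}$ throughout slot $j$, for every $j$}. When $\ell-j+1\le0$, and in particular when $\ell=0$, this is the hypothesis on $y$. Otherwise, consider a hire of a worker $v\le x_{\ell-j+1}$ by layer $\ell$ in a slot $j'\le j$. If $v\le x_{\ell-j'}$, then by induction the hire is an $(x_{\ell-j'},y_{\ell-1})$-leak. If $v>x_{\ell-j'}$, then $j'=j$ and $v\in(x_{\ell-j},x_{\ell-j+1}]$. So there are at most $6h$ such hires. By (F1), at least $40h-30h-6h\ge s$ firms of the layer keep a threshold above $x_{\ell-j+1}$ until the end of slot $j$. This completes the induction. For $\ell=2r-1$ we have $x_{\ell-j+1}=b$ in every slot.
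\end{proof}

Only firms with vacancies can shield $n$, and a complete matching has none. We therefore build the shield over geometrically growing time intervals, using each one to create the vacancies needed in the next.

\begin{proof}[Proof of Theorem~\ref{thm:collapse} for $k\ge2$]
\emph{Time intervals.} Let $t_0=0$, let $t_1$ be the power of $1/2$ in $[h/B,2h/B)$, and let $t_{j+1}=t_j+\min(t_j,1/2)$ for $j\ge1$. The interval $I_j=[t_j,t_{j+1}]$ has length $\tau_j=2^{-q_j}\ge h/B$ for an integer $q_j\geq1$. For $1\le i\le q_j+1$ put
\[
D_{ij}=B\sqrt{2^{-i}\tau_j}\ \ge\ B\tau_j/\sqrt2\ \ge\ h/\sqrt2 .
\]
For a given $j$, let $b_i=n(1-2^{-i})$ for $0\le i\le q_j$, and $b_{q_j+1}=n$. Since $b_i-b_{i-1}\le2n2^{-i}$, a set of $300D_{ij}$ firms is large enough for Lemma~\ref{lem:barrier} with $(a,b,I)=(b_{i-1},b_i,I_j)$.

\emph{Groups of firms.} Let $A$ be a large absolute constant. Cut the list of firms, from the best down, into consecutive groups $j=0,1,\dots$. Group $j$ consists of consecutive blocks $i=1,\dots,q_j+1$, where block $i$ has $\lceil A2^ie^{t_j}D_{ij}\rceil$ firms. Summing a geometric series, group $j$ has between $Be^{t_j}$ and $10ABe^{t_j}$ firms. Let $y_j$ be its last firm. The first group that does not fit, with index $j^*$, takes all remaining firms. With constants independent of $A$,
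\begin{equation}\label{eq:few}
j^*=O(\lambda),\qquad hj=O(D_{ij})\quad\text{for }j\le j^*.
\end{equation}
Indeed, $O(\lambda)$ indices have $t_j<1/2$, and $t_j\le\ln(n/B)\le\lambda$ for $j<j^*$. If $j\ge1$ and $\tau_j<1/2$, then $B\tau_j\ge2^{j-1}h\ge jh$. If $\tau_j=1/2$, use $h\lambda=O(B)$.

\emph{Candidates.} Generate the initial matching by assigning workers to numbered positions at random. For $i\le q_j$, call a firm in block $i$ of group $j$ a \emph{candidate} if its first initial employee has label above $b_i$ and is not activated before $t_j$. For $i=q_j+1$ and $j\ge1$, call it a candidate if its second initial employee is activated before $t_j$ and its first is not. By (F3), a candidate that is untouched at time $t_j$ has threshold above $b_i$ at that time.

In both cases a firm is a candidate with probability at least $2^{-i}e^{-t_j}$; in the second we use $1-e^{-t_j}\ge\tau_j/2$. Apply the Chernoff bounds first to the labels and then to the clocks. For $j<j^*$, each of these blocks has at least $AD_{ij}/4$ candidates, except with probability $n^{-10}$.

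\emph{Induction.} A \emph{stray} is an activation during $I_j$ that touches a firm beyond $y_j$. We show that, outside $O(\lambda^2)$ events of probability at most $n^{-10}$ each, every $I_j$ with $j<j^*$ contains at most $12h$ strays.

Suppose this holds for the earlier intervals. Then at most $12hj$ firms of group $j$ are touched before $t_j$. By \eqref{eq:few} and the choice of $A$, each block in which we defined candidates has at least $300D_{ij}$ untouched ones at time $t_j$. Apply Lemma~\ref{lem:barrier} to these sets for $i=1,2,\dots$ in turn, starting from $b_0=0$.

If $j\ge1$, we find that $y_j$ shields $n$ throughout $I_j$. Every stray is then an $(n,y_j)$-leak, and by Lemma~\ref{lem:leak} and the Chernoff bound there are at most $2h$. If $j=0$, we find that $y_0$ shields $n-nt_1$ throughout $I_0$. There are again at most $2h$ leaks. The workers above $n-nt_1$ have at most $10h$ activations in $I_0$, since the mean is at most $nt_1^2+1\le5h$. This completes the induction.

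\emph{Counting survivors.} By (F3), a survivor in group $j\le j^*$ either is touched by a stray before $t_j$, or has an initial employee who is not activated before $t_j$. Hence
\[
\E[S]\le12hj^*+\sum_{j=0}^{j^*}ke^{-t_j}\cdot10ABe^{t_j}+O(1)=O(kB\lambda).\qedhere
\]
\end{proof}

When $k=1$ an open firm never has a vacancy, and thresholds never increase. We then sort the firms by the labels of their initial employees.

\begin{proof}[Proof of Theorem~\ref{thm:collapse} for $k=1$]
Fix $w\in\{B,2B,4B,\dots\}$ with $w<n$, and put $x=n-w$. It suffices to show that, in expectation, $O(B\lambda^2)$ survivors have their initial employee in $(x-w,x]$. Indeed, there are $O(\lambda)$ values of $w$, and only $\lceil B\rceil$ labels are left over. As before, we discard polylogarithmically many events of probability $O(n^{-10})$.

Put $t_j=j/2$, $I_j=[t_j,t_{j+1}]$ and $R=\lceil200B\rceil$. Call a firm \emph{high} if its threshold exceeds $x$. If at least $R$ firms are high at time $t_j$, let $y_j^*$ be the $R$th best of them. By Lemma~\ref{lem:barrier} with $a=y=0$, the index $y_j^*$ shields $x$ throughout $I_j$, and there are at most $2h$ leaks. So, whether or not $y^*_j$ exists, at most $R+2h\le2R$ high firms hire a worker $v\le x$ during $I_j$.

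Let $y_j=\lceil8R(j+1)e^{t_j}n/w\rceil$ and $y_{-1}=0$. Let $j^*=O(\lambda)$ be the first index with $y_j>n$. For $j<j^*$, at least $4R(j+1)e^{t_j}$ of the first $y_j$ firms are initially high. By (F2), the number of these still open at $t_j$ dominates a binomial variable with success probability $e^{-t_j}$, and so is at least $2R(j+1)$. At most $2Rj$ of them have hired a worker $v\le x$. Thus $y_j^*$ exists and $y_j^*\le y_j$.

A firm with initial employee in $(x-w,x]$ can be touched only by workers $v\le x$. If the firm lies in $(y_{j-1},y_j]$, any such touch before $t_j$ is a leak. By (F3), the expected number of these firms that survive is at most
\[
2hj^*+\sum_{j=0}^{j^*}y_j\,\frac{2w}{n}\,e^{-t_j}+O(1)=O(B\lambda^2).\qedhere
\]
\end{proof}

A random matching is far from equilibrium. The next theorem shows that the collapse does not require such a start.

\begin{thm}[Collapse after a Layoff]\label{thm:shock}
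Let $k\ge2$ and let $G$ have no hole of size $s$. Take any ranking and any complete matching, for instance the stable one. Dismiss one employee from each of the best $\min(m,\lceil200B\rceil)$ firms and run the algorithm. Then $\E[S]=O(kB\lambda)$.
\end{thm}

\begin{proof}
Repeat the proof for $k\ge2$ with $t_j=j/2$ and one block per group. Group $0$ consists of the firms with a layoff, which have threshold $n+1$ at time $0$. Group $j\ge1$ has $\lceil ABe^{t_j}\rceil$ firms, and its candidates are those of the second kind. A firm is such a candidate with probability at least $e^{-t_j}/4$, independently of the others and whoever its employees are. By induction at most $2hj=O(B)$ strays precede $t_j$, so for large $A$ each group that fits has $200B$ firms with threshold $n+1$ at time $t_j$. Lemma~\ref{lem:barrier} with $(a,b)=(0,n)$ shows that $y_j$ shields $n$ throughout $I_j$, which leaves at most $2h$ new strays. The count of survivors is unchanged.
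\end{proof}

\subsection{The power of the social planner}

The lower bound in \eqref{eq:AV} protects an independent set of workers. When $k\ge2$ and the network is dense, the planner can instead rely on the best firms refilling their vacancies quickly.

\begin{thm}[Survival]\label{thm:planner}
Fix $k\ge2$ and $\gamma>0$, and let $K=\lfloor\sqrt n/\ln^3n\rfloor$. If $G$ has minimum degree at least $\gamma n$, there is a ranking such that, from every complete initial matching, the expected number of the best $K$ firms that ever close is $o(K)$ as $n\to\infty$.
\end{thm}

Constants in this subsection depend on $k$ and $\gamma$, and $n$ is large. Choose a ranking in which every worker has at least $\gamma|J|/2$ neighbors in every interval $J$ of at least $n^{1/3}$ labels. A random ranking has this property with high probability. Call the best $K$ firms the \emph{top firms}. We show that they stop changing early, and that their vacancies are brief.

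\begin{lemma}\label{lem:settle}
There is a time $\sigma$ with $\E[\sigma]=O(K^2)$ after which the top firms never change.
\end{lemma}

\begin{proof}
Let $\sigma_f$ be the first time at which no firm $g\le f$ is the destination of a worker outside $g$, with $\sigma_0=0$. This condition depends only on the employees of firms $1,\dots,f$, and those change only when one of these firms hires. So these firms never change after $\sigma_f$.

Between $\sigma_{f-1}$ and $\sigma_f$, firm $f\le K$ has no departures. Let $\Phi\le k(n+1)$ be the sum of the labels in its positions, counting a vacancy as $n+1$. Let $a\ge1$ be the number of outside workers with destination $f$. Hiring $v$ lowers $\Phi$ by $\theta(f)-v$. As labels are distinct, $\Phi$ decreases at expected rate at least $a^2/2$.

Put $X=\lceil8kK/\gamma\rceil$. An employee of $f$ has at least $4kK$ neighbors in $[1,X]$, of whom at most $kK$ work for top firms. Thus $a\ge K$ while $\theta(f)>X$, and this phase has expected length $O(n/K^2)=O(K)$. Afterwards $\Phi\le kX$, and $\Phi$ drops by at least one at rate at least one. Hence $\E[\sigma_f-\sigma_{f-1}]=O(K)$, and we take $\sigma=\sigma_K$.
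\end{proof}

\begin{lemma}\label{lem:brief}
There are $u=o(1)$ and $\tau=O(\ln^5n/n)$ such that, with probability $1-o(1)$, every time interval of length $\tau$ in $[u,n]$ contains a moment at which all open top firms are full.
\end{lemma}

\begin{proof}
Let $r=\lceil\log_2n\rceil$ and $w=\lfloor n/r\rfloor$. Let $N_i$ be the current number of top firms with threshold above $iw$. For $0\le i<r$ put
\[
n_i=\lceil\max(2^{-i}K,\ln^2n)\rceil,\qquad Q_i=(k+1)n_i,\qquad \tau_i=\frac{16Q_i^2}{\gamma w}.
\]
Cut time into consecutive \emph{$i$-windows} of length $\tau_i$. We claim that with probability $1-o(1)$, for every $i$, every $i$-window starting by time $n$ has two properties.
\begin{itemize}
\item[(a)] It contains at most $n_i/4$ departures from top firms.
\item[(b)] Either $N_{i+1}=0$ at some moment in it, or it contains $Q_i$ hires by top firms whose labels exceed $iw$ and increase with time.
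\end{itemize}
For (a), departures occur at rate at most $kK$, and $kK\tau_i=o(n_i)$.

For (b), choose disjoint intervals $J_1<\dots<J_{Q_i}$ in $(iw,(i+1)w]$, each with at least $w/(2Q_i)\ge\sqrt n$ labels. While $N_{i+1}\ge1$, some top firm has threshold above $(i+1)w$. One of its employees has at least $\gamma|J_\ell|/2-kK\ge\gamma w/(8Q_i)$ neighbors in $J_\ell$ outside the top firms, and each of them would be hired by a top firm if activated. Wait for a hire from $J_1$, then for one from $J_2$, and so on. Comparing with a Poisson variable of mean $2Q_i$, we see that (b) fails with probability at most $e^{-Q_i/4}$. Both failure probabilities are $e^{-\Omega(\ln^2n)}$, and there are polynomially many windows. This proves the claim.

Suppose $N_i\le n_i$ at the start of an $i$-window. Let each hired worker take a vacant position or the position of the worker fired. Between departures from a position its label only decreases, so it receives at most one hire from an increasing sequence in that time. Before its first departure in the window, it can receive a label above $iw$ only if its firm was counted in $N_i$ at the start. An increasing sequence as in (b) therefore has at most $kn_i+n_i/4<Q_i$ terms. So $N_{i+1}=0$ at some moment in the window.

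Let $u_0=0$ and $u_{i+1}=u_i+2\tau_i$. We show that $N_i\le n_i$ throughout $[u_i,n]$ for $i<r$. This is trivial for $i=0$. Assume it for $i$ and take $t\in[u_{i+1},n]$. The $i$-window before the one containing $t$ has a moment with $N_{i+1}=0$. Only a departure can increase $N_{i+1}$, so (a) gives $N_{i+1}\le n_i/2\le n_{i+1}$ at time $t$.

Consequently every $(r-1)$-window in $[u_{r-1},n]$ has a moment with $N_r=0$, when no top firm has threshold $n+1$. Take $u=u_{r-1}=o(1)$ and $\tau=2\tau_{r-1}$, noting that $n_{r-1}=\lceil\ln^2n\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planner}]
Put $H=n/\ln^{11/2}n$. By (F2), the expected number of top firms closing before time $u+2\tau$ is $o(K)$. By Lemma~\ref{lem:settle}, the expected number closing after $H$ is at most $K\Pr[\sigma>H]=O(K^3/H)=o(K)$.

Suppose the event of Lemma~\ref{lem:brief} holds and a top firm closes at a time $t\in[u+2\tau,H]$. It was full at some moment in $[t-2\tau,t-\tau]$. Since $k\ge2$, it had two departures within time $2\tau$ of each other. Departures from a firm occur at rate at most $k$, so the expected number of such pairs up to time $H$ is at most $K\cdot kH\cdot2k\tau=o(K)$.
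\end{proof}

\subsection{Discussion}

The two bounds meet, up to logarithmic factors, on dense random networks.

\begin{cor}[Value of the Game]\label{cor:value}
Fix $k$, let $G=G(n,p)$, and put $d=np\ge3$. The following hold with probability $1-o(1)$.
\begin{enumerate}
\item $V_k(G)=O(nd^{-1/2}\ln^{3/2}d)$ if $k\ge2$, and $V_1(G)=O(nd^{-1/2}\ln^{7/2}d)$.
\item If $k\ge2$ and $p\in(0,1]$ is fixed, then
$(1-o(1))\sqrt n/\ln^3n\le V_k(G)\le O(\sqrt n\,\ln^{3/2}n)$.
\end{enumerate}
\end{cor}

\begin{proof}
For $s=\lceil4(n/d)\ln(ed)\rceil$, the expected number of holes of size $s$ is at most $(en/s)^{2s}e^{-ps^2}\le(ed)^{-2s}=o(1)$. Apply Theorem~\ref{thm:collapse} with $h=O((n/d)\ln d)$ and $\lambda=O(\ln d)$. For fixed $p$ the minimum degree is at least $pn/2$ with high probability, so Theorem~\ref{thm:planner} applies.
\end{proof}

Taking $p=1/2$ covers almost every network, and $p=1$ covers the complete one. Theorem~\ref{thm:collapse} also applies to expanders. A $d$-regular graph whose nontrivial eigenvalues are at most $\beta d$ in absolute value has no hole of size above $\beta n$ \cite{AC}, so for fixed $k$ its surviving fraction tends to zero as $\beta\to0$. Large degrees alone are not enough: by \eqref{eq:AV}, the planner saves half of the firms on $K_{n/2,n/2}$.

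\section{The Complete Network}\label{sec:complete}

We now take $G=K_n$ and $k=1$, and remove the logarithmic gap.

\begin{thm}[Exact Asymptotics]\label{thm:complete}
Let $G=K_n$ and $k=1$. From every complete initial matching, $S\ge(1-o(1))\sqrt{2n\ln n}$ with probability $1-o(1)$, uniformly in the matching. From a uniformly random complete matching, $S/\sqrt{2n\ln n}\to1$ in probability and in mean. Hence $V_1(K_n)=(1+o(1))\sqrt{2n\ln n}$.
\end{thm}

Put $T=\frac12\ln n$, so that $\sqrt{2n\ln n}=2\sqrt{nT}$. For a label interval $J$ and a time interval $I$, let $L(J,I)$ be the length of the longest sequence of activations in $I$ whose labels lie in $J$ and strictly increase with time. The estimates we need for $L$ are in Lemma~\ref{lem:lis} of the appendix.

Call an open firm a \emph{record} if its threshold exceeds those of all better firms. The thresholds of records increase with their index. The destination of $v$ is the best firm with threshold at least $v$. This firm is a record both before and after the activation. The employee of a record has no better offer, and thresholds never increase, so a record remains a record forever. Thus touched firms are records, and records survive.

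\begin{lemma}\label{lem:records}
Let $0\le a<b\le n$.
\begin{enumerate}
\item At most $L((a,b],I)$ firms have threshold above $b$ at the start of $I$ and in $(a,b]$ at its end.
\item If some firm has threshold above $b$ at time $t$, then at least $L((0,b],[0,t])-L((0,a],[0,t])$ records have threshold in $(a,b]$ at time $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let the firms be $f_1<\dots<f_q$. Firm $f_q$ hires some $v_q\in(a,b]$ during $I$. When $f_i$ hires $v_i\in(a,b]$, firm $f_{i-1}$ has an employee $v_{i-1}<v_i$. She was hired earlier in $I$, and $v_{i-1}>a$ because thresholds never increase. Going backwards gives an increasing sequence of length $q$.

(2) Run patience sorting on the activations with labels at most $b$. That is, keep a set $P$, initially empty, in which each such label $v$ replaces the smallest element that is at least $v$, or is added if there is none. Then $|P\cap(0,c]|=L((0,c],[0,t])$ for all $c\le b$ \cite{AD99}. Up to time $t$, each of these activations also replaces by $v$ the smallest record threshold that is at least $v$. If that threshold is in $P$, it is also the element replaced in $P$. Other activations remove no record threshold in $(0,b]$. By induction, every element of $P$ is the threshold of a record.
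\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Fix $0<\eps<1/4$, and put $\eta=\eps^3$, $x=(1-2\eps)n$ and $x'=(1-\eps)n$.

\emph{Lower bound.} With high probability, at least $\frac\eps2n^{(1+\eta)/2}$ workers above $x'$ are not activated by time $(1-\eta)T$. Each is still employed then, or was fired by her initial firm, which is therefore a record. So either $S\ge\frac\eps2n^{(1+\eta)/2}$, or
\begin{equation}\label{eq:supply}
\text{some firm has threshold above $x'$ at time $(1-\eta)T$.}
\end{equation}
In the second case Lemmas~\ref{lem:records}(2) and~\ref{lem:lis} give $S\ge(2-O(\eps))\sqrt{nT}$.

\emph{Upper bound.} Now let the initial matching be random. By Theorem~\ref{thm:collapse} and Markov's inequality, \eqref{eq:supply} holds with high probability. A survivor that is not a record at time $T$ has an initial employee who has not been activated. With probability $1-o(1/n)$ there are at most $2\sqrt n$ such workers. It remains to count the records at time $T$.

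Let $z_f$ be the initial employee of $f$ and $e_f$ her first activation time. Let $t_f(y)$ be the first time at which all firms better than $f$ have threshold at most $y$. It is nondecreasing in $f$. We use two observations.
\begin{itemize}
\item[(i)] If $z_f\le y$ and $f$ is a record at time $T$, then $t_f(y)\le T$ and $e_f>t_f(y)$. Indeed, $f$ is still untouched when it first becomes a record.
\item[(ii)] If $z_f>y$ and $e_f>t_f(y)$, then at time $t_f(y)$ firm $f$ is a record with threshold above $y$. Indeed, it is open, and it cannot yet have hired a worker $v\le y$.
\end{itemize}
For an interval $\F$ of firms, write $Z(\F,J,y)$ for the number of $f\in\F$ with $z_f\in J$ and $e_f>t_f(y)$. By Lemma~\ref{lem:sample}, whenever $t_f(y)\le T$ on $\F$,
\begin{equation}\label{eq:compare}
Z(\F,J,y)=\Theta\Bigl(\frac{|J|}n\sum_{f\in\F}e^{-t_f(y)}\Bigr)\pm O(\ln^3n).
\end{equation}
We split the records at time $T$ into three classes.

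\emph{Class 1: $z_f>x$, and the threshold at time $T$ is at most $x$.} By Lemmas~\ref{lem:records}(1) and~\ref{lem:lis}, there are at most $(2+o(1))\sqrt{nT}$ of these. We show that the other classes have size $O(\sqrt{\eps nT})$.

\emph{Class 2: the threshold at time $T$ exceeds $x$.} Let $w=\eps n2^{-i}\ge1$ with $i\ge0$, and put $y=n-w$ and $J=(y-w,y]$. Let $\F$ be the smallest interval of firms containing all records with threshold in $J$ at time $T$. Then $t_f(y)\le T$ on $\F$. At most $L(J,[0,T])$ of these records have $z_f>y$. By (i) and \eqref{eq:compare}, the others number at most
\[
Z(\F,J,y)=O\bigl(Z(\F,(y,n],y)+\ln^3n\bigr).
\]
By (ii), the firms counted on the right are records at time $T$. They lie in $\F$, so their thresholds are then in $J$, and there are again at most $L(J,[0,T])$ of them. Each $w$ thus contributes $O(\sqrt{wT}+\ln^3n)$. The intervals $J$ cover all but two of the labels above $x$, so the total is $O(\sqrt{\eps nT})$.

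\emph{Class 3: $z_f\le x$.} Cut $[0,T]$ at $\eta T$ and $(1-\eta)T$ into periods $I_1,I_2,I_3$. Let $\F_\nu$ be the interval of firms with $t_f(x)\in I_\nu$. By (i), the class has size at most $\sum_\nu Z(\F_\nu,(0,x],x)$. Every firm of $\F_\nu$ but the last has threshold at most $x$ at the end of $I_\nu$. By (ii) and Lemma~\ref{lem:records}(1), $Z(\F_\nu,(x,n],x)\le1+L((0,x],I_\nu)$. Then \eqref{eq:compare} and Lemma~\ref{lem:lis} give
\begin{equation}\label{eq:crude}
Z(\F_\nu,(0,x],x)=O\bigl(\eps^{-1}(\sqrt{n|I_\nu|}+\ln^3n)\bigr).
\end{equation}
For $\nu=1,3$ this is $O(\sqrt{\eps nT})$.

For $\nu=2$ we claim that, with high probability,
\begin{equation}\label{eq:lag}
t_f(x)\ge t_f(x')+\sqrt T\qquad\text{for all }f\in\F_2 .
\end{equation}
Suppose $f$ violates this, and put $t=t_f(x')-1$, which lies in $[\eta T/2,(1-\eta)T]$ for large $n$. By \eqref{eq:supply} and Lemmas~\ref{lem:records}(2) and~\ref{lem:lis}, at time $t$ at least $c\sqrt{nT}$ records have threshold in $(x,x']$, where $c=c(\eps)>0$. Some firm better than $f$ still has threshold above $x'$, so all these records are better than $f$. Their thresholds are therefore at most $x$ by time $t_f(x)\le t+2\sqrt T$. Apply Lemma~\ref{lem:lis}(1) to the windows of length $3\sqrt T$ starting at integers in $[0,T]$. With Lemma~\ref{lem:records}(1), it shows that only $O(n^{1/2}T^{1/4})$ records can do this, a contradiction.

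As before, (ii) gives $Z(\F_2,(x',n],x')\le1+L((0,x],[0,T])=O(\sqrt{nT})$. By \eqref{eq:compare} and \eqref{eq:lag},
\[
Z(\F_2,(0,x],x)=O\bigl(\eps^{-1}e^{-\sqrt T}\sqrt{nT}+\ln^3n\bigr)=o(\sqrt{nT}).
\]

Altogether $S\le(2+O(\sqrt\eps))\sqrt{nT}$ with high probability. Letting $\eps\to0$ proves convergence in probability. If we use only Lemma~\ref{lem:lis}(1) for Class 1, and \eqref{eq:crude} for all three periods, we get $S=O(\sqrt{nT})$ with probability $1-o(1/n)$. As $S\le n$, convergence in mean follows.
\end{proof}

\section{Conclusions}

Under common rankings and a random start, the local Gale-Shapley algorithm destroys almost every firm on any network whose holes have size $o(n)$, for each fixed $k$. For $k\ge2$ and almost every network, the best ranking saves $n^{1/2+o(1)}$ firms. The loss does not come from a shortage of contacts. Good connections let a few firms draw every applicant while the others empty out.

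Our upper bound is matched only on dense networks with $k\ge2$ and on the complete network with $k=1$. We do not know whether the exponent of $d$ in Corollary~\ref{cor:value}(1) is correct for sparse random networks, or what the order of $V_1(G(n,1/2))$ is. It is also open whether $\alpha=o(n)$ alone forces $V_k(G)=o(n)$.

\begin{thebibliography}{99}
\bibitem{Ackermann} H. Ackermann, P. Goldberg, V. Mirrokni, H. R\"oglin and B. V\"ocking. Uncoordinated two-sided matching markets. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{AD95} D. Aldous and P. Diaconis. Hammersley's interacting particle process and longest increasing subsequences. \emph{Probab. Theory Related Fields} 103, 1995.
\bibitem{AD99} D. Aldous and P. Diaconis. Longest increasing subsequences: from patience sorting to the Baik--Deift--Johansson theorem. \emph{Bull. Amer. Math. Soc.} 36, 1999.
\bibitem{AC} N. Alon and F. Chung. Explicit construction of linear sized tolerant networks. \emph{Discrete Math.} 72, 1988.
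\bibitem{AV} E. Arcaute and S. Vassilvitskii. Social networks and stable matchings in the job market. WINE 2009; arXiv:0910.0916.
\bibitem{CM} C. Cheng and E. McDermid. Maximum locally stable matchings. \emph{Algorithms} 6, 2013.
\bibitem{Hammersley} J. Hammersley. A few seedlings of research. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1972.
\bibitem{Hoefer} M. Hoefer. Local matching dynamics in social networks. \emph{Inform. and Comput.} 222, 2013.
\bibitem{HW} M. Hoefer and L. Wagner. Locally stable marriage with strict preferences. ICALP 2013; arXiv:1207.1265.
\bibitem{JLR} S. Janson, T. {\L}uczak and A. Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.
\bibitem{LS} B. Logan and L. Shepp. A variational problem for random Young tableaux. \emph{Adv. Math.} 26, 1977.
\bibitem{MY} C. McDiarmid and N. Yolov. Hamilton cycles, minimum degree and bipartite holes. arXiv:1604.00888.
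\bibitem{Rudov} K. Rudov. Fragile stable matchings. arXiv:2403.12183.
\bibitem{VK} A. Vershik and S. Kerov. Asymptotics of the Plancherel measure of the symmetric group and the limiting form of Young tables. \emph{Soviet Math. Dokl.} 18, 1977.
\end{thebibliography}

\appendix
\section{Technical Lemmas}

We use the notation of Section~\ref{sec:complete}. By \cite{LS,VK}, the longest increasing subsequence of a uniformly random permutation of $N$ elements has length $(2+o(1))\sqrt N$ in probability. The first lemma adapts this to workers who are activated repeatedly.

\begin{lemma}[Increasing Sequences]\label{lem:lis}\leavevmode
\begin{enumerate}
\item For given $J$ and $I$, $L(J,I)\le3\sqrt{|J||I|}+\ln^2n$ with probability $1-e^{-\Omega(\ln^2n)}$.
\item For fixed $a\in(0,1]$, $\sup_{0\le t\le T}|L((0,an],[0,t])-2\sqrt{ant}\,|=o(\sqrt{nT})$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
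(1) The expected number of increasing sequences of length $q$ is at most $(|J||I|)^q/q!^2\le(e^2|J||I|/q^2)^q$, and $e<3$.

(2) By monotonicity in $t$, it suffices to treat $t=uT$ for fixed $u>0$. For the upper bound, move each activation of $v$ to an independent uniform point of $(v-1,v)$. This gives a planar Poisson process, hence a uniform permutation of $(1+o(1))ant$ elements, and increasing sequences stay increasing.

For the lower bound, fix $\delta>0$. Take $M=\lfloor t/\delta\rfloor$ rectangles along the diagonal, each with duration $\delta$ and $\lfloor an/M\rfloor$ labels. In each rectangle, the first activations of distinct workers form a uniform permutation of $(1+o(1))(1-e^{-\delta})an/M$ elements. By Markov's inequality, with high probability all but $o(M)$ rectangles obey the limit theorem. Concatenating their increasing sequences gives length $(2-O(\delta))\sqrt{ant}$. Let $\delta\to0$.
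\end{proof}

\begin{lemma}[Initial Employees]\label{lem:sample}
For a uniformly random complete matching, the following holds with probability $1-o(1/n)$. For every interval $\F$ of firms, every label interval $J$, and every nondecreasing function $t:\F\to[0,T]$, the number of $f\in\F$ with $z_f\in J$ and $e_f>t(f)$ lies between $\Sigma/(4e)-O(\ln^3n)$ and $4e\Sigma+O(\ln^3n)$, where $\Sigma=\frac{|J|}n\sum_{f\in\F}e^{-t(f)}$.
\end{lemma}

\begin{proof}
First let $t$ be a constant integer in $[0,T+1]$. The number of $f\in\F$ with $z_f\in J$ is hypergeometric. Given the matching, the events $e_f>t$ are independent and have probability $e^{-t}$. Two applications of the Chernoff bounds put the count between $\Sigma/4-\ln^2n$ and $4\Sigma+4\ln^2n$, except with probability $e^{-\Omega(\ln^2n)}$. Take a union bound over the $O(n^4\ln n)$ choices of $\F$, $J$ and $t$.

For a general nondecreasing $t$, split $\F$ into at most $T+1$ intervals on which $\lfloor t(f)\rfloor$ is constant. On each, compare with the two adjacent integers, and add the resulting bounds.
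\end{proof}

\end{document}
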